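# General Combinatory Grammars of Bounded Order: an Exact Test of Finite Elasticity for Flat Rules over Slashes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau proved that k-valued general combinatory grammars have finite elasticity when both their rules and their types are flat, and asked whether flatness of the types can be relaxed to a bound on their order. We show that the answer depends on the rules. Consider a finite set of flat rules which contains forward application and whose operators, like slashes, have at most one principal position. We give a necessary and sufficient condition for its k-valued structure languages to have finite elasticity at every bounded order, and we prove that this condition is decidable. If it holds and no rule is unary, the grammars are learnable from strings. If it fails, finite elasticity is already lost for rigid grammars of order 2. For arbitrary operators we give a sufficient condition which covers every flat rule in Moreau's examples, and we show that one operator with two principal positions makes the exact question undecidable.

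## 1 Introduction

Grammatical inference asks whether a grammar can be recovered from examples of its language. For natural languages the answer is useful only if the grammar belongs to a formalism that linguists can work with. One would therefore like to read learnability off the rules of a formalism.

The usual setting is Gold's identification in the limit [9]. Building on the algorithm of Buszkowski and Penn [6], Kanazawa [12] showed that k-valued classical categorial grammars (AB grammars) have finite elasticity [19, 15], and hence are learnable from strings. Richer systems can lose this property, as happens for Lambek grammars [8, 3]. Kanazawa left open which *general combinatory grammars*, given by arbitrary operators and universal rules, keep it.

Costa Florêncio [7] gave a sufficient condition, for rules that can be reduced to those of AB grammars. Moreau [14] gave another, based on Shinohara's bounded finite thickness [17]. His *flat rules* include composition, substitution and the rules of link grammars, but the types must be flat too: every argument must be primitive. This excludes the usual types of relative pronouns, auxiliaries and verb phrase modifiers. He ended by asking whether a bound on the order of the types could replace this restriction.

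In this article we keep the rules flat and allow all types of bounded order. The results concern k-valued grammars over a finite set of rules.

- For arbitrary operators, finite elasticity holds at every bounded order if no rule moves a principal variable deeper (Theorem 1).
- Suppose that each operator has at most one principal position and that forward application is present. Then finite elasticity at every bounded order is *equivalent* to a property of the rules that we call stability, and stability is *decidable* (Theorem 2). Order 2 determines all higher orders. Stability is also equivalent to learnability from strings, at bounded order, of all the variants of the formalism that have no unary rule (Definition 11).
- Stable sets of rules over disjoint sets of slashes can be combined freely (Proposition 9).
- The bound on the order cannot be dropped (Example 3), and no exact algorithm exists once an operator has two principal positions (Proposition 11).

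Section 5 applies the test to Steedman's rules [18]. The second-degree crossed composition used for cross-serial dependencies can be added to application, harmonic composition and substitution. So can backward crossed composition. Adding both destroys finite elasticity.

Moreau's proof bounds the size of the types of a reduced grammar, and no such bound exists at order 2. We study instead the limit of a sequence of grammars, whose types may be infinite. A different compactness argument, for unification, was used for categorial grammars by Marciniec [13].

## 2 General Combinatory Grammars

We use the framework of [12, 14].

**Definition 1 (Types and order).** A *signature* is a finite set of operators, each position of which is declared either *principal* or an *argument position*. The set Tp of *types* consists of the terms over the signature and a countable set of primitive types. The immediate subterms of a term are its principal and argument *children*. The *depth* of an occurrence is the number of operators above it.

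A primitive type or a variable has *order* 0. The order of f(t₁,…,tₙ) is the maximum of 1, the orders of its principal children, and the orders of its argument children increased by 1. A term is *flat* if its order is at most 1. The sentence type s is a fixed flat term built from operators alone.

**Definition 2 (Rules and grammars).** A *rule* A₁,…,Aₙ → A₀, with n ≥ 1, consists of terms over the signature and some variables. The terms A₁,…,Aₙ are its premises and A₀ is its conclusion. A set ℛ of rules is always finite. It is *branching* if n ≥ 2 in each rule.

A *grammar* over a finite vocabulary Σ is a finite set of assignments x ▷ t of types to words. It is *k-valued* if each word has at most k types, and *rigid* if k = 1. Its order is the largest order of these *lexical* types.

**Definition 3 (Languages).** A *step* is a rule together with a substitution σ of types for its variables. A *derivation* is a finite tree of steps whose leaves are lexical assignments. Its *structure* retains only the names of the rules and the words. The set SL(G) consists of the structures of the derivations of s, and L(G) is the set of their yields.

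For k, m ≥ 1, we write 𝒮ℒ(ℛ,k,m) and ℒ(ℛ,k,m) for the classes of structure languages and string languages of the k-valued grammars of order at most m over Σ.

**Definition 4 (Flat rule).** A variable of a rule is an *argument variable* if it occurs in argument position in some premise. Otherwise it is *principal*. The rule is *flat* if:

- all its terms are flat;
- every variable of the conclusion occurs in a premise;
- every principal variable occurs in the conclusion, and never in argument position.

*Remark.* Moreau also requires a principal variable to occur in the conclusion at least as often as in each premise. Our positive results do not need this, and all our counterexamples satisfy it.

Throughout, c ≥ 1 bounds the height of the terms in ℛ.

**Example 1 (AB grammars).** In `A/B` and `B\A`, the position of A is principal and that of B is an argument position. The application rules are flat:

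```
FA:  A/B , B → A          BA:  B , B\A → A
```

For any flat type t, the grammar {y ▷ s/t, x ▷ t} has order at most 2. It generates FA(y,x), and needs both assignments to do so. Thus the examples no longer bound the size of the types.

## 3 Non-deepening Flat Rules Have Finite Elasticity at Bounded Order

### 3.1 Gold's Model

A class of languages is *learnable* if some function, given longer and longer initial segments of any enumeration of a language of the class, converges to a grammar for that language. A class has *infinite elasticity* if there are objects a₀, a₁, … and languages L₁, L₂, … of the class such that Lᵢ contains a₀,…,aᵢ₋₁ but not aᵢ. Otherwise it has *finite elasticity*. We use three known facts.

1. An effectively indexed class with uniformly decidable membership and finite elasticity is learnable by an algorithm [19, 15].
2. If ℳ has finite elasticity and a relation ρ relates each object to finitely many objects, then {ρ⁻¹(M) | M ∈ ℳ} has finite elasticity [12].
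3. A class is not learnable if it contains a chain L₁ ⊆ L₂ ⊆ … and its union, and no Lᵢ equals the union (see [12]). The union is then called a *limit point*.

Membership in SL(G) is decidable by unification. If ℛ is branching, each string is the yield of finitely many structures, and these can be listed. So finite elasticity of 𝒮ℒ(ℛ,k,m) gives an algorithm for learning from structures, and also from strings when ℛ is branching.

### 3.2 Limit Grammars

Fix a non-principal ultrafilter 𝒰 on the positive integers. "For almost all i" means for a set of indices in 𝒰. The ultrapower Tp^𝒰 consists of the sequences t = (t(i)) of types, two sequences being identified if they agree for almost all i. Operators act coordinatewise, and we still call the elements types.

As in Tp, the operators are injective and have disjoint ranges, so children are well defined. A *subterm* is obtained by passing to a child finitely many times. No type is a proper subterm of itself, but a type may have subterms at every depth. If the coordinates of t have bounded order, the order of t is their order for almost all i. The recursion of Definition 1 remains valid.

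**Definition 5 (Limit grammar).** Let G₁, G₂, … be k-valued grammars of order at most m over Σ. Their *limit* assigns t to x if x ▷ t(i) belongs to Gᵢ for almost all i. Its derivations are finite, and use substitutions into Tp^𝒰. A step is *useful* if it occurs in a derivation of s.

The limit has order at most m. It is k-valued, because k+1 distinct types have distinct coordinates for almost all i.

**Proposition 1.** *If 𝒮ℒ(ℛ,k,m) has infinite elasticity, there is a limit grammar for which no finitely generated subalgebra of Tp^𝒰 contains the images of all the variables in useful steps.*

*Proof.* Let SL(Gᵢ) contain T₀,…,Tᵢ₋₁ but not Tᵢ, and take the limit of the Gᵢ. Each Tⱼ has a derivation of s in almost all Gᵢ. Taken coordinatewise, these give a derivation of s in the limit with structure Tⱼ.

Suppose that a finitely generated subalgebra 𝒜 contains all the images in question. We may assume that it also contains the lexical types. Let Φ be a minimal finite set of generators.

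The algebra 𝒜 is free over Φ. Indeed, if two different terms over Φ had the same value, removing common operators would give an equality φ = τ, with φ ∈ Φ and τ a term other than φ. If φ occurs in τ, it is a proper subterm of itself. If it does not, Φ is not minimal.

Choose a representative sequence for each generator. The map φ ↦ φ(i) extends to a homomorphism hᵢ from 𝒜 to Tp. For each fixed t ∈ 𝒜 we have hᵢ(t) = t(i) for almost all i. Since the lexicon is finite, some hᵢ sends all its assignments into Gᵢ. This hᵢ fixes s and sends useful steps to steps. Hence Tᵢ ∈ SL(Gᵢ), a contradiction. ∎

We now isolate the part of a limit grammar that derivations inspect.

**Definition 6 (Exposed types).** In a limit grammar:

- a *value* is the image of an argument variable in a useful step;
- a *base* is a lexical type or a value;
- a type is *opened* if it equals σ(A) in some useful step, where A is a non-variable subterm of a premise;
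- the *exposed* types form the smallest set that contains the bases and the principal children of each of its opened members.

**Proposition 2.** *Let ℛ be flat. In a limit grammar:*

*(a) the images of the variables in useful steps lie in the subalgebra generated by the exposed types;*

*(b) every value is an argument child of an exposed type.*

*Proof.* For a set V of values, let C(V) be the smallest set that contains the exposed types, and contains f(t₁,…,tₙ) whenever its principal children are in C(V) and its argument children are in V. Two facts about an opened type t ∈ C(V) follow from the definitions. Its principal children are in C(V). Moreover, either t is exposed or its argument children are in V.

Consider a useful step whose premises have their images in C(V). By the first fact, σ(A) ∈ C(V) for each subterm A of a premise that is not in argument position. This includes the principal variables. If the values of the step are in V, flatness gives σ(A₀) ∈ C(V).

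By induction, a subderivation of a derivation of s that uses only values in V has its conclusion in C(V). Taking for V the set of all values gives (a).

For (b), let u be a value and V the set of all other values. In a derivation of s, choose a step that uses the value u although the subderivations of its premises do not. The images of these premises are in C(V). Now u is an argument child of σ(A) for a non-variable subterm A of a premise. The type σ(A) is opened and lies in C(V). Since u ∉ V, the second fact shows that σ(A) is exposed. ∎

**Definition 7 (Critical branch).** A *critical branch* is an infinite sequence t₀, t₁, … of opened types such that tₙ₊₁ is a principal child of tₙ, and only finitely many bases have some tₙ as a subterm.

The tₙ are pairwise distinct. None is a subterm of s, which has finite height.

**Proposition 3.** *If ℛ is flat and 𝒮ℒ(ℛ,k,m) has infinite elasticity, some limit grammar has a critical branch.*

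*Proof.* Take the limit grammar of Proposition 1. By Proposition 2(a), it has infinitely many exposed types.

In a flat rule, every variable of the conclusion occurs in a premise. If it is in argument position in the conclusion, it is also in argument position in a premise. By induction, every derivable type has order at most m, and so does every exposed type.

Let j be the largest integer such that infinitely many exposed types have order at least j. By Proposition 2(b), each value of order at least j is a child of an exposed type of order at least j+1. So only finitely many bases have order at least j.

Consider the graph whose vertices are the exposed types of order at least j, with edges from each opened vertex to those of its principal children that are vertices. Passing to a child never increases the order. Hence every vertex is reachable from one of the finitely many bases of order at least j. The graph is infinite and has finite out-degrees, so König's lemma gives an infinite path t₀, t₁, …. A base with some tₙ as a subterm has order at least j. The path is therefore a critical branch. ∎

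### 3.3 Non-deepening Rules

**Definition 8 (Non-deepening rule).** A flat rule is *non-deepening* if each principal variable has an occurrence in the conclusion whose depth is at most that of each of its occurrences in the premises.

**Theorem 1.** *Let ℛ be a set of non-deepening flat rules over any signature. For all Σ, k and m, the class 𝒮ℒ(ℛ,k,m) has finite elasticity. If ℛ is branching, ℒ(ℛ,k,m) is learnable.*

*Proof.* By Proposition 3, it suffices to exclude a critical branch t₀, t₁, …. Fix n. Since tₙ is opened, it occurs at depth at most c in a premise of some step of a derivation of s. We follow the path from this premise to the root, maintaining the following invariant: the current type contains some tᵣ, with r ≥ n, at depth at most c.

Let the current type be σ(Aᵢ). While the occurrence of tᵣ is at an operator of Aᵢ, replace it by its child tᵣ₊₁. This is still a position of Aᵢ, so the depth stays at most c. The occurrence ends up inside the image of a variable X.

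If X is principal, Definition 8 carries the invariant to the conclusion. This cannot continue to the root s. So at some step X is an argument variable, and tᵣ occurs at depth at most c in the base σ(X).

As n was arbitrary, infinitely many tᵣ occur at depth at most c in bases. But only finitely many bases contain any tᵣ, and each has finitely many subterms of depth at most c. ∎

## 4 For Flat Rules over Slashes There Is an Exact Test

In this section each operator has at most one principal position, and s is a constant. We call this a *slash signature*. The operators with a principal position are the *slashes*, and they form an alphabet Γ. A slash may have any number of argument positions.

### 4.1 Shadows and Stability

Following principal children from a finite term leads to its *head*. The slashes met on the way, read from the head outwards, form its *spine*, a string over Γ.

A principal variable of a flat rule must be the head of the conclusion. So a rule has at most one. The premises in which it occurs have it as their head, and are called the *main* premises.

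**Definition 9 (Shadow).** The *shadow* of a flat rule with a principal variable is u₁,…,uⱼ → u₀, where u₁,…,uⱼ are the spines of its main premises and u₀ is the spine of its conclusion. Other rules have no shadow.

For z ∈ Γ∗, the *shadow step* with *prefix* z derives zu₀ from zu₁,…,zuⱼ. A *shadow derivation* is a finite tree of such steps, with arbitrary strings at the leaves.

**Definition 10 (Stability).** An *excursion from w of depth n* ≥ 1 is a shadow derivation whose leaves and root all begin with w, and which contains a string of length at most |w| − n.

A set of shadows is *unstable* if there is a left-infinite string α over Γ with excursions of unbounded depth from its finite suffixes. We call α a *witness*. Otherwise the set is *stable*. We say that ℛ is stable if its set of shadows is.

Informally, unstable rules can dismantle arbitrarily much of a type and then rebuild it.

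**Example 2.** Write r for the forward slash. The shadow of FA is r → ε. The shadow of second-degree composition, `A/B , (B/C)/D → (A/C)/D`, is r → rr. Together they rewrite rⁿ to r and back to rⁿ. So they are unstable, with witness …rrr.

**Proposition 4.** *If ℛ is flat and stable, 𝒮ℒ(ℛ,k,m) has finite elasticity for all Σ, k and m.*

*Proof.* Otherwise some limit grammar has a critical branch t₀, t₁, …. Say that a type *reaches* t if t is obtained from it by taking the principal child zero or more times. Only finitely many bases reach some tₙ. After dropping initial terms of the branch, we may assume that they all reach t₀. Let fₙ be the top operator of tₙ, and put α = …f₂f₁f₀.

We first note the following.

(†) In a derivation of s, consider a node that is a leaf, a non-main premise, or the conclusion of a rule without a principal variable. If its type reaches some tₙ, it reaches t₀.

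For a leaf this holds because its type is a base. In the other cases the type is σ(A), where A has no principal variable. Since σ(A) has an infinite chain of principal children, the head of A is a variable, hence an argument variable. Its image is a base that reaches the branch, and so reaches t₀.

Fix n > c. We have tₙ = σ(A) for a non-variable subterm A of a premise Aᵢ, in some step of a derivation of s. The head of Aᵢ is a variable whose image is tᵣ for some r > n. This type does not reach t₀, so it is not a base. Hence Aᵢ is a main premise.

Link two steps of this derivation if both have a principal variable and the conclusion of one is a main premise of the other. Take the connected component of our step. Its main premises and conclusions form a finite tree.

Within one step, these nodes all reach the image of the principal variable. By connectedness, there is M > n such that all these images reach t_M. Replace each node by the string of slashes between t_M and its type, read outwards. The result is a shadow derivation.

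The root of the tree reaches t_M, so it is not s, and is therefore a non-main premise. Each leaf of the tree is lexical or is the conclusion of a rule without a principal variable. By (†), the root and the leaves reach t₀. Their strings thus begin with the suffix of α of length M. The string of σ(Aᵢ) has length at most M − n + c.

We have found an excursion of depth n − c for every n > c, which contradicts stability. ∎

### 4.2 Deciding Stability

We use two classical results.

- A subset of Γ∗ defined by a monadic second-order formula over the successors z ↦ zf is regular, and an automaton for it can be computed. This follows from Rabin's theorem [16].
- For a finite suffix rewriting system, the ancestors and the descendants of a string form regular sets [5]. Nondeterministic automata for them can be computed in polynomial time [4].

**Proposition 5.** *Stability is decidable, and in polynomial time if every shadow has one premise. An unstable set has an ultimately periodic witness.*

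*Proof.* Let U be the set of the conclusions u₀ of the shadows. Let E be the set of strings w for which some shadow derivation has leaves and root beginning with w and contains a member of U.

*A string α is a witness if and only if infinitely many of its suffixes are in E.* One direction is clear, since U is finite. Conversely, take an excursion from w of depth n, and let z be a shortest prefix among its steps. Two adjacent steps share a string, so one of their prefixes extends the other. It follows that every prefix in the derivation begins with z. Also |z| ≤ |w| − n, and the root begins with both z and w. Hence w = zw′ with |w′| ≥ n. Deleting z everywhere shows that w′ ∈ E.

*The set E is effectively regular.* Let D(w) be the least set that contains wΓ∗ and is closed under shadow steps. Let D′(w) be the least set that contains D(w) ∩ U and is closed under steps having all their premises in D(w) and at least one in D′(w). Then w ∈ E exactly when D′(w) meets wΓ∗. This is a monadic second-order definition.

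If every shadow has one premise, derivations are suffix rewriting sequences. Then w ∈ E exactly when, for some u ∈ U, it is a prefix both of an ancestor of u and of a descendant of u. This gives an automaton for E in polynomial time.

Take a nondeterministic automaton without ε-moves for the reversal of E. It remains to decide whether some infinite string has infinitely many accepted prefixes. We claim that this happens exactly when there are a reachable state q and strings x, x′, with xx′ nonempty, such that xx′ can lead from q to q and x can lead from q to an accepting state.

If so, and y leads to q, all the strings y(xx′)ⁿx are accepted. This gives an ultimately periodic witness.

Conversely, let β have infinitely many accepted prefixes. By König's lemma there is an infinite run on β, each initial segment of which extends to an accepting run on a prefix of β. Let q occur infinitely often in this run. Take for x the string read by an accepting extension from one occurrence of q. Take for xx′ the string read from that occurrence to a sufficiently late one.

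The condition on q is a reachability test in the automaton and its square, which takes polynomial time. ∎

### 4.3 Unstable Rules

Fix an unstable set of shadows and an ultimately periodic witness α. Let w_N be the suffix of α of length N ≥ 1. Let V be the finite set of strings over Γ no longer than the longest string in a shadow.

A *plan* is a pair (v,τ), where v ∈ V and τ is a tree with leaves labelled in V. The inner nodes of τ are labelled by shadows and have one child per premise. Let P_N be the set of plans that describe a shadow derivation of w_N v when each leaf labelled v′ carries w_N v′.

**Proposition 6.** *The sets P_N form an ascending chain which is not eventually constant. Their union is recursively enumerable.*

*Proof.* Adding a letter in front of all the strings of a derivation gives P_N ⊆ P_{N+1}. The union is enumerable because α is computable.

Given N, take an excursion of depth N+1 from some w_M. Cut it at every node that begins with w_M, and keep a piece containing a string of length at most M − N − 1. This piece is again an excursion of depth N+1.

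Each of its steps involves a string that does not begin with w_M, so no step has a prefix beginning with w_M. A step involving a leaf or the root therefore has as its prefix a proper prefix of w_M. Hence the leaves and the root lie in w_M V, and the piece has a plan in P_M.

If this plan were in P_N, each string of the corresponding derivation would be shorter by M − N. This holds at the leaves and is preserved by each step. One string would then have negative length. ∎

Fix a primitive type p. Write ⟨u⟩ for the flat type with head p, spine u, and p in every argument position.

**Proposition 7.** *If ℛ is flat, unstable and contains FA, then 𝒮ℒ(ℛ,1,2) has infinite elasticity for some Σ.*

*Proof.* Choose one rule for each shadow. The rigid grammar G_N has the assignments

x_v ▷ ⟨w_N v⟩ and y_v ▷ s/⟨w_N v⟩, for v ∈ V.

For each non-main premise A of a chosen rule, it also has a word z_A whose type is A with all variables replaced by p. The vocabulary does not depend on N, and the order is 2.

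Turn a plan (v,τ) into a structure FA(y_v,T) as follows. Replace each leaf v′ of τ by x_{v′} and each shadow by its rule, and insert the words z_A at the non-main premises.

If the plan is in P_N, this structure is in SL(G_N): send every argument variable to p, and the principal variable of a step with prefix z to ⟨z⟩. Conversely, if the structure is in SL(G_N), the spines in its derivation show that the plan is in P_N. Proposition 6 now gives infinite elasticity. ∎

Shadows ignore word order and non-main premises, whereas string languages depend on both. To obtain an exact statement about strings, we let these vary.

**Definition 11 (Variant).** A *variant* of ℛ is a finite set of flat rules, over a slash signature with the same slashes, each of whose shadows is a shadow step of ℛ.

In particular ℛ is a variant of itself. Every shadow derivation of a variant is one of ℛ, so the variants of a stable set are stable.

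The next proof uses Hartmanis's encoding of computations [10] in the following form. Let K be a recursively enumerable language and # a new letter. There are an alphabet Δ and a set W ⊆ K#Δ⁺ with context-free complement, such that each κ ∈ K has an extension κ#δ in W. Here δ is an accepting computation on κ, with alternate configurations reversed.

**Proposition 8.** *If ℛ is flat and unstable, it has a branching variant ℛ′ such that ℒ(ℛ′,k,2) has a limit point for some Σ and k.*

*Proof.* Replace each shadow u₁,…,uⱼ → u₀ by the shadows fu₁,…,fuⱼ → fu₀, for f ∈ Γ. The new set is unstable, since one more letter of a witness can be put in front of any excursion. Its strings are all nonempty. Apply Proposition 6 to this set.

Take letters x_v and y_v for v ∈ V, and z_ρ for each new shadow ρ. Encode a plan (v,τ) by y_v followed by τ in prefix notation, using the letters x and z. This encoding is injective. Let K_N be the set of codes of P_N, let K be their union, and take W as above. Let Σ contain all the letters used.

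Choose a context-free grammar in Chomsky normal form in which s generates Σ⁺ − W and a nonterminal e generates #Δ⁺, with s on no right-hand side. Regard its nonterminals as constants. Add a constant o, and unary operators a and g_ρ whose only position is an argument position. Write X[u] for the term with head X, spine u, and the variable B in every argument position. The rules of ℛ′ are:

```
g_ρ(B) , X[u1] , … , X[uj] → X[u0]    for ρ = (u1,…,uj → u0)
a(B) , B , e → s
Y1 , Y2 → Y0                          for each production Y0 → Y1 Y2
o , s → s
```

They are flat and branching, and only those of the first line have shadows. So ℛ′ is a variant of ℛ.

Let G_N assign ⟨w_N v⟩ to x_v, a(⟨w_N v⟩) to y_v, and g_ρ(p) to z_ρ. Let it also assign the nonterminal Y to each letter that Y produces directly. These grammars have order 2, and are k-valued for a fixed k.

A main premise must have a slash at the top. So the first line of rules builds exactly the types ⟨u⟩ given by shadow derivations, with their prefix notations as yields. It cannot use the context-free constants. The type o is not derivable. Hence

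L(G_N) = (Σ⁺ − W) ∪ K_N#Δ⁺.

These languages increase to Σ⁺. None equals Σ⁺, since each misses the extensions in W of any κ ∈ K − K_N. Finally, the grammar assigning o and s to every letter generates Σ⁺. ∎

**Theorem 2.** *Let ℛ be a finite set of flat rules over a slash signature, containing FA. The following are equivalent.*

1. *ℛ is stable.*
2. *𝒮ℒ(ℛ,k,m) has finite elasticity for all Σ, k and m.*
3. *𝒮ℒ(ℛ,1,2) has finite elasticity for all Σ.*
4. *For every branching variant ℛ′ of ℛ, the class ℒ(ℛ′,k,m) is learnable for all Σ, k and m.*

*These conditions are decidable, and in polynomial time if each rule has at most one main premise.*

*Proof.* Proposition 4 gives 1 ⇒ 2. The implication 2 ⇒ 3 is immediate, and Proposition 7 gives 3 ⇒ 1. Variants of a stable set are stable, so Proposition 4 and Section 3.1 give 1 ⇒ 4. Proposition 8 gives 4 ⇒ 1. The last assertion is Proposition 5. ∎

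*Remark.* For an unstable ℛ, the theorem gives infinite elasticity for ℛ itself, but non-learnability from strings only for a variant.

## 5 Application to Some Classes of ℛ-grammars

### 5.1 Extensions of Classical Categorial Grammars

The rules for iterative, repetitive and optional types in [14], which come from dependency grammars [2], are non-deepening. By Theorem 1 they can all be added to the AB rules, with finite elasticity at every bounded order. The repetitive rules are also branching, so they preserve learnability from strings at bounded order:

```
R1:  A/⁺B , B → A/⁺B          R2:  A/⁺B , B → A
```

Kanazawa's theorem for AB grammars needs no bound on the order. With these two rules, finite elasticity does need one.

**Example 3.** Fix N. Put t_N = t_{N+1} = p, and tᵢ = tᵢ₊₂/⁺tᵢ₊₁ for 0 ≤ i < N. Let G_N be the rigid grammar {x₀ ▷ t₀, x₁ ▷ t₁, y ▷ s/t₀}.

Define structures by D₀ = x₀, D₁ = x₁ and Dᵢ₊₂ = R2(Dᵢ,Dᵢ₊₁). Then Dᵢ has the single type tᵢ for i ≤ N+1, and no type for larger i. Consider

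Tⱼ = FA(y, R1(D₀, R1(D₁, … R1(Dⱼ₋₁,Dⱼ)…))).

This structure belongs to SL(G_N) if j ≤ N, and does not if j ≥ N+2. So the rigid grammars of unbounded order have infinite elasticity, although {FA, R1, R2} is non-deepening and stable.

Extensions of this kind bring their own slashes. They can then be tested separately.

**Proposition 9.** *Let ℛ₁ and ℛ₂ be sets of flat rules over slash signatures with disjoint sets of slashes Γ₁ and Γ₂. Their union is stable if and only if both are.*

*Proof.* A witness for either set is a witness for the union. Conversely, let α be a witness for the union.

Call a step *idle* if all its strings are equal. Idle steps can be removed from a derivation by keeping one premise each. In doing so we can preserve the root and the string at any one chosen node.

Suppose first that α = α′x, where x is finite and α′ uses one alphabet, say Γ₁. In an excursion of depth n > |x|, replace every string by its longest prefix in Γ₁∗. Each step becomes a step of ℛ₁ or an idle step. We obtain an excursion for ℛ₁ of depth n − |x| from a suffix of α′. So ℛ₁ is unstable.

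Otherwise α has a factor aba′ with a, a′ ∈ Γ₂ and b ∈ Γ₁⁺. Take an excursion from a suffix w′aba′w″ that is deep enough to contain a string shorter than w′a. Call a string *high* if it begins with w′a. Its *trace* is the longest string over Γ₁ that follows this prefix. The leaves and the root are high, with trace b.

In a step with a high prefix, the traces form a step of ℛ₁ or an idle step. Call the other steps *low*. There is at least one. If a high string occurs in a low step, the letter a belongs to the part described by the shadow. The step then comes from ℛ₂, and the trace of that string is empty.

Choose a low step with no low step in the subderivations of its premises. Taking traces in one of these subderivations shows that ℛ₁ derives ε from leaves b. Next, delete all low steps and the subderivations of their premises. Taking traces in what remains shows that ℛ₁ derives b from leaves b and ε, with at least one leaf ε.

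Put powers of b in front of these two derivations. The first shows that every bⁱ, for i ≤ n, can be derived from leaves bⁿ. The second leads from ε successively to b, b², …, bⁿ, its other leaves being supplied by the first. This is an excursion from bⁿ of depth n|b|. So ℛ₁ is unstable. ∎

### 5.2 Steedman's Combinatory Categorial Grammars

First-degree composition and substitution, harmonic or crossed, are non-deepening and branching. So are the following rules for coordination and for lexically raised types. Here conj is a constant and ↑ has one argument position.

```
A , conj , A → A        ↑B , B\A → A        ↑B , (B\A)/C → A/C
```

By Theorem 1, k-valued grammars using any combination of these rules with application are learnable from strings at every bounded order.

Composition of higher degree does deepen its principal variable. The following test can still apply.

**Proposition 10.** *Order Γ linearly, and order strings lexicographically, a proper prefix being smaller. If u₀ ≤ uᵢ for every premise uᵢ of every shadow, the shadows are stable.*

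*Proof.* The conclusion of a shadow step is at most each of its premises. So every string in a derivation lies between the root and some leaf. The strings beginning with w form an interval of the lexicographic order. Hence there is no excursion. ∎

Write r and l for the forward and backward slashes.

| Rule | Form | Shadow |
|---|---|---|
| Forward application | `A/B , B → A` | r → ε |
| Backward application | `B , B\A → A` | l → ε |
| Forward composition | `A/B , B/C → A/C` | r → r |
| Backward composition | `C\B , B\A → C\A` | l → l |
| Forward substitution | `(A/B)/C , B/C → A/C` | rr → r |
| Backward substitution | `C\B , C\(B\A) → C\A` | ll → l |
| Forward crossed composition | `A/B , C\B → C\A` | r → l |
| The same, of degree 2 | `A/B , (C\B)/D → (C\A)/D` | r → lr |

With l < r, Proposition 10 shows that this set is stable. The same holds after adding finitely many forward compositions of any degree whose shadows have the form r → lu. The corresponding k-valued grammars are thus learnable from strings at every bounded order. The last rule of the table accumulates the arguments of a verb cluster in cross-serial order.

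Now add backward crossed composition, `B/C , B\A → A/C`, whose shadow is l → r. Then l rewrites to r, to lr and to ll. Hence lⁿ rewrites to l and back, and the enlarged set has infinite elasticity at order 2.

If the degree 2 rule is removed from this enlarged set, it is non-deepening again. So the degree of the rules does not decide the question, and the disjointness assumption in Proposition 9 is needed.

### 5.3 Categorial Link Grammars

Moreau presents link grammars with an operator d that has two principal positions, and recovers in this way Béchet's learnability result [1]. His two rules are non-deepening and branching. Theorem 1 therefore extends that result to connectors that are arbitrary types of bounded order.

With such an operator, however, there is no analogue of the algorithm of Theorem 2. We use Hooper's theorem [11]: it is undecidable whether a Turing machine is *mortal*, that is, halts from every configuration, with an arbitrary infinite tape. By compactness, a mortal machine has a uniform bound on the length of its computations.

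**Proposition 11.** *From a Turing machine M one can compute a branching set ℛ of flat rules over {/, d, s}, containing FA, such that:*

- *if M is mortal, every class 𝒮ℒ(ℛ,k,m) has finite elasticity;*
- *otherwise ℒ(ℛ,3,2) has a limit point over a vocabulary of three words.*

*Hence finite elasticity and learnability from strings are both undecidable for flat rules, already at order 2.*

*Proof.* Code the states, the tape symbols and two modes +, − by distinct terms built from d and s. Write aX for d(a,X), and extend this notation to strings of symbols. Put e = d(s,s) and

K(μ,q,X,Y,F) = d(μ, d(q, d(X, d(Y,F)))).

The lists X and Y hold the two halves of the tape, and F is a counter.

The moves of M are given by finitely many patterns (q,uX,vY) → (q′,u′X,v′Y), with |u|, |v| ≤ 1. The set ℛ consists of FA, the first two rules below for each pattern, and the third rule:

```
K(+,q,uX,vY,d(s,F)) , e → K(+,q',u'X,v'Y,F)
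K(−,q',u'X,v'Y,F) , e   → K(−,q,uX,vY,d(s,F))
K(+,Q,X,Y,F) , e        → K(−,Q,X,Y,F)
```

These *machine rules* are flat.

Suppose that all computations of M have length at most B. Any element of Tp^𝒰 determines a half-tape: read off its list of symbols, and complete it with blanks if it ends. Consecutive machine steps in mode + therefore give a computation of M, and those in mode − give a reversed one. So there are at most 2B+1 consecutive machine steps.

Follow a critical branch towards the root as in the proof of Theorem 1. While the current type is the first premise of FA, the depth stays at most c. Each machine step adds at most c. After a machine step the type has d at the top, so it cannot be the first premise of FA. It therefore becomes a second premise of FA, and hence a value, with the depth at most (2B+2)c. This gives the same contradiction as before.

Now suppose that some configuration never halts. Let q be its state, let X_N and Y_N list the first N symbols of its half-tapes, and let F_N list N copies of s, all three lists ending in p. Define G_N by

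x ▷ K(+,q,X_N,Y_N,F_N), y ▷ s/K(−,q,X_N,Y_N,F_N), z ▷ e.

A derivation of s makes j steps in mode +, changes mode, makes j′ steps in mode −, and ends with FA. The counter forces j = j′ ≤ N. Every such j is obtained by running M for j steps and undoing them. Hence

L(G_N) = { y x z²ʲ⁺¹ | 0 ≤ j ≤ N }.

The union of these languages is generated by the 3-valued grammar that assigns s/p₁ to y, p₁/p₂ to x, and p₂, p₂/p₃, p₃/p₂ to z. ∎

## 6 Conclusion

With flat types, every set of flat rules has finite elasticity. At order 2 this is no longer true, and the result depends on the rules. For flat rules over slashes with forward application, the only obstruction at bounded order is the ability to dismantle and rebuild arbitrarily much of a spine. This obstruction can be detected by an algorithm, always appears at order 2 if it appears at all, and is never created by combining rules with disjoint slashes.

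One question is left open. An unstable set of rules always has a variant that is not learnable from strings, but its own string languages may fail to distinguish deep excursions from shallow derivations. It remains to determine when this makes the set itself learnable from strings.
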